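# Nonnegative Kernel Machines: Optimal Inapproximability and Dimension-Free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the cost of requiring a Gaussian kernel machine to be nonnegative on its whole domain. Known methods either change the model class or cover the domain with a number of points exponential in the dimension $d$. We prove three results. (i) The projection of a kernel expansion $g$ onto the nonnegative functions cannot be approximated better than by the trivial guess $g/2$. Improving on this guess is NP-hard on cubes and orthants, and takes superpolynomial time on $\mathbb R^d$ under the Exponential Time Hypothesis (ETH). (ii) A representer theorem with $2n$ terms for $n$ observations holds on the line, whereas in the plane no bound exists even for $n=4$. (iii) Nevertheless, an online algorithm that avoids this projection learns an exactly nonnegative predictor with excess risk $\varepsilon$ in time $2^{O(1/\varepsilon^2)}\mathrm{poly}(d)$ on polyhedra of bounded radius. On arbitrary polyhedra the exponent gains a factor $\log^2(1/\varepsilon)$. Under Gap-ETH, the exponent $1/\varepsilon^2$ is optimal.

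## 1 Introduction

Kernel methods are often used to estimate quantities that cannot be negative, such as densities, intensities of point processes, conditional variances, and gaps between quantile curves. The most direct approach is to add this requirement as a constraint. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. Nonnegative kernel ridge regression on a closed convex domain $X$ is the problem

$$\min_{f\in\mathcal H}\ \sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|^2\quad\text{subject to } f(x)\ge0\text{ for all }x\in X. \tag{1}$$

One could instead clip an unconstrained estimate at zero. However, the clipped function generally leaves $\mathcal H$, and loses its smoothness and its closed-form integrals.

### 1.1 Motivations

Without the constraint, the solution of (1) is a combination of $n$ kernel functions (Schölkopf et al., 2001) and is computable in time $\mathrm{poly}(n,d)$. With it, the problem remains convex but has infinitely many inequalities. This raises three questions that, to our knowledge, have been open.

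Firstly, can (1) be solved in polynomial time, at least to a constant relative accuracy? Secondly, is the number of terms in its solution bounded by a function of $n$? Thirdly, can a nonnegative kernel predictor be learned without an exponential dependence on $d$?

### 1.2 Related Works

**Discretizing the constraint.** Aubin-Frankowski and Szabó (2020) guarantee feasibility on a compact domain by covering it with balls and imposing a conic constraint on each ball. Aubin-Frankowski and Rudi (2024) use kernel sums of squares, with errors governed by the fill distance of a set of points. Both need exponentially many points in $d$.

**Changing the model.** Squared models (Flaxman et al., 2017) and sum-of-squares models (Bagnell and Farahmand, 2015; Marteau-Ferey et al., 2020) are nonnegative by construction and have representer theorems. They use a different class and regularizer, and so do not solve (1). For the unmodified constraint, finite representations are known for cubic splines (Opfer and Oberle, 1988).

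**Hardness of nonnegativity.** Testing nonnegativity of a quadratic form on the orthant is NP-hard (Murty and Kabadi, 1987), and so is the corresponding weak membership problem (Dickinson and Gijben, 2014). These results need an accuracy that shrinks with the input size. At constant accuracy, related problems have approximation schemes, including tensor optimization in Frobenius norm (Fernandez de la Vega et al., 2005) and mode finding for kernel density estimates (Lee et al., 2021).

### 1.3 Challenges and Our Contributions

The main challenge is that hardness at constant accuracy cannot come from hiding a single violated constraint, because Section 4 shows how to search for a large violation. A hard instance must spread its violation over many points that matter only collectively.

We build such instances from locally simulatable proofs (Dwork et al., 1992; Ishai et al., 2003). Broadbent and Grilo (2020) used such proofs to show that consistency of marginals is hard. Our new observation is that, at the right scale, the kernel embedding of a random proof is nearly determined by its covariance. The reduction can therefore write down this embedding without knowing any proof. If no proof exists, the negative of the same function is nearly nonnegative.

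Our contributions are (i) an optimal inapproximability theorem for the projection underlying (1) (Theorem 1); (ii) a representer theorem for $d=1$, and a proof that none holds on $\mathbb R^d$ for $d\ge2$ (Theorem 2); and (iii) a learning algorithm that is polynomial in $d$, with a matching lower bound on its dependence on accuracy (Theorems 3 and 4).

### 1.4 Organization of This Paper

Sections 2 and 3 give the background and the formulation. Section 4 presents the algorithm, Section 5 states the theorems, and Section 6 gives two consequences. The main proofs are in the appendices.

### 1.5 Notations

We write $k_x=k(x,\cdot)$ and call $\sum_{i\le n}a_ik_{x_i}$ an *expansion* with centers $x_i$. Inputs to algorithms have rational centers and coefficients. The Euclidean norm is $|\cdot|$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F$ is the associated norm.

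## 2 Preliminaries

### 2.1 The Gaussian RKHS

Let $\mathcal F$ be the space of power series $P=\sum_\alpha p_\alpha x^\alpha$ with $\|P\|^2=\sum_\alpha\alpha!\,p_\alpha^2<\infty$. Its reproducing kernel is $e_y(x)=e^{\langle x,y\rangle}$. The map $P\mapsto Pe^{-|x|^2/2}$ is an isometry from $\mathcal F$ onto $\mathcal H$ (Steinwart et al., 2006). It preserves signs and sends $e_y$ to $e^{|y|^2/2}k_y$, so we move freely between the two spaces.

For a symmetric matrix $B$ with operator norm below one, Mehler's formula gives

$$\big\|e^{\langle b,x\rangle+x^\top Bx/2}\big\|^2=\det(I-B^2)^{-1/2}\exp\big(b^\top(I-B)^{-1}b\big). \tag{2}$$

We write $P\preccurlyeq P'$ if $|p_\alpha|\le p'_\alpha$ for every $\alpha$. This implies $\|P\|\le\|P'\|$. It also implies that the part of $P$ of degree above $K$ satisfies

$$P_{>K}\preccurlyeq2^{-K}P'(2\,\cdot). \tag{3}$$

### 2.2 Complexity Assumptions

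An instance of Gap-3SAT is a formula in which each clause has three distinct variables and each variable occurs at most $\Delta$ times. The formula is promised to be satisfiable or *far*, meaning that every assignment violates at least a fraction $\gamma_0$ of the clauses. For suitable constants $\Delta$ and $\gamma_0$, 3SAT instances of size $s$ reduce in polynomial time to Gap-3SAT instances with $s\,\mathrm{polylog}(s)$ clauses (Dinur, 2007; Papadimitriou and Yannakakis, 1991).

**Assumption 1** (ETH; Impagliazzo et al., 2001). 3SAT instances of size $s$ cannot be solved in time $2^{o(s)}$.

**Assumption 2** (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017). For some $\Delta$ and $\gamma_0$, Gap-3SAT with $s$ clauses has no randomized algorithm running in time $2^{o(s)}$.

## 3 Problem Formulation

Let $C_X=\{f\in\mathcal H:f\ge0\text{ on }X\}$, and let $\Pi$ be the metric projection onto this cone. The dual cone $C_X^*$ consists of the functions that have a nonnegative inner product with every element of $C_X$. It is the closed conic hull of $\{k_x:x\in X\}$.

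**Proposition 1.** Every $g\in\mathcal H$ satisfies

$$\|\Pi g-g/2\|=\|g\|/2,\qquad\|\Pi g\|=\operatorname{dist}(-g,C_X^*).$$

Moreover, $f$ solves (1) if and only if $f=\Pi\big(\lambda^{-1}\sum_i(y_i-f(x_i))k_{x_i}\big)$.

*Proof.* By Moreau's decomposition, $\Pi g-g$ is the projection of $-g$ onto $C_X^*$ and is orthogonal to $\Pi g$. This gives both identities. For the last claim, let $g$ be the argument of $\Pi$. The gradient of the objective at $f$ is $2\lambda(f-g)$, so optimality means $\langle f-g,u-f\rangle\ge0$ for all $u\in C_X$. This is the condition $f=\Pi g$. ∎

Solutions of (1) are thus projections of expansions. Conversely, $f=\Pi(\sum_ia_ik_{x_i})$ solves (1) for the labels $y_i=f(x_i)+\lambda a_i$.

For learning, we consider a loss $\ell(p,y)$ that is convex and 1-Lipschitz in $p$. The risk of a predictor $h$ is $\mathcal R(h)=\mathbb E\,\ell(h(x),y)$.

**Definition 1.** An *$\varepsilon$-learner* on $X$ receives independent samples $(x,y)$ with $x\in X$. With probability at least $2/3$, it outputs $h=f+b$, where $f$ is an expansion with $\|f\|\le1$ and $b\in[0,1]$, such that $h\ge0$ everywhere on $X$ and

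$$\mathcal R(h)\le\inf\{\mathcal R(u):u\in C_X,\ \|u\|\le1\}+\varepsilon.$$

## 4 Online Estimation of Nonnegative Functions

Online kernel methods take functional gradient steps (Kivinen et al., 2004). Yang et al. (2018) follow each step with a projection that restores nonnegativity. Algorithm 1 replaces this projection with corrections at violated points, in the manner of the separation-based method of Garber and Kretzu (2022).

**Algorithm 1.** Given a horizon $T\ge4$, set $\eta=T^{-1/2}$ and $f=0$. For $t=1,\dots,T$:

1. Run the search of Section 4.1. If it finds $z\in X$ with $f(z)\le-\eta$, set $f\leftarrow f+\eta k_z$ and repeat this step.
2. Predict with $h_t=f+2\eta$, and observe $(x_t,y_t)$.
3. Take a subgradient $s_t$ of $\ell(\cdot,y_t)$ at $h_t(x_t)$, and set $f\leftarrow f-\eta s_tk_{x_t}$.
4. Set $f\leftarrow f/\max\{1,\|f\|\}$.

### 4.1 Search for a Violated Constraint

Let $X$ be a polyhedron, possibly all of $\mathbb R^d$.

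**Proposition 2.** Let $f$ be an $n$-term expansion with $\|f\|\le1$, and let $c\in\mathbb R^d$, $R\ge1$ and $\eta\in(0,1]$. In time $2^{O(R^4/\eta^2)}\mathrm{poly}(n,d)$, one can compute a list of points of $X$ with the following property. For every $x\in X$ with $|x-c|\le R$ and $f(x)\ge\eta$, some listed point $z$ satisfies $f(z)\ge f(x)-\eta$.

The search applies Proposition 2 to $-f$ and evaluates $f$ on the list. If $X$ lies in a given ball of bounded radius, we use that ball, with its radius rounded up to at least one. Otherwise, we use the ball of radius $2\sqrt{\log T}$ around each center of $f$.

### 4.2 Computational Complexity

The search uses one eigendecomposition per ball and one convex quadratic program per candidate point. Polynomial factors include the description length of $X$. We treat exponentials and eigendecompositions as exact. The argument tolerates inverse-polynomial errors in them, so rounding changes only constants.

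## 5 Theoretical Properties

### 5.1 Hardness of Projection

By Proposition 1, the guess $g/2$ always has relative error $1/2$. Our main result shows that this cannot be improved.

**Theorem 1.** Fix $\delta\in(0,1/2)$. Consider the problem of distinguishing, for a nonzero expansion $g$ with centers in $X$, between

$$\|\Pi g\|\le\delta\|g\|\qquad\text{and}\qquad\|\Pi g-g\|\le\delta\|g\|.$$

(a) The problem is NP-hard for $X=\mathbb R_+^d$, and for cubes $X=[0,\theta]^d$ with $\theta=\Theta(d^{-1/4})$.

(b) Under Assumption 1, it has no polynomial-time algorithm for $X=\mathbb R^d$.

Consequently, the same hardness holds for computing an expansion within $(1/2-\delta)\|g\|$ of $\Pi g$.

To see the last claim, apply the first part with $\delta/2$ and compare the norm of the computed expansion with $\|g\|/2$. The cube in (a) is equivalent to the unit cube with bandwidth $\Theta(d^{1/4})$.

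### 5.2 Representer Theorems

**Theorem 2.** (a) Let $X\subseteq\mathbb R$ be a closed interval, possibly unbounded, and let $g$ be an expansion with $q$ negative coefficients. Then

$$\Pi g=g+\sum_{j=1}^Jb_jk_{z_j}\qquad\text{with }J\le q,\quad b_j>0,\quad z_j\in X.$$

In particular, the solution of (1) has at most $2n$ terms.

(b) Let $X=\mathbb R^d$ with $d\ge2$. For every $N$, there is an instance of (1) with $n=4$ whose solution is not a linear combination of $N$ kernel functions, whatever their centers.

### 5.3 Regret Bounds and Optimal Running Time

**Theorem 3.** Every prediction $h_t$ of Algorithm 1 is nonnegative on $X$. For every $u\in C_X$ with $\|u\|\le1$,

$$\sum_{t=1}^T\big[\ell(h_t(x_t),y_t)-\ell(u(x_t),y_t)\big]\le3\sqrt T.$$

Averaging the predictions gives an $\varepsilon$-learner that uses $O(1/\varepsilon^2)$ samples. Its running time is $2^{O(1/\varepsilon^2)}\mathrm{poly}(d)$ on polyhedra of bounded radius, and $2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}\mathrm{poly}(d)$ on all polyhedra.

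If $X$ lies in the unit ball around $c$, the intercept $b=2\eta$ can be removed. The function $(f+2bk_c)/(1+2b)$ belongs to $C_X$, has norm at most one, and differs from $f+b$ by $O(\eta)$.

**Theorem 4.** Under Assumption 2, no $\varepsilon$-learner runs in time $2^{o(1/\varepsilon^2)}\mathrm{poly}(d)$. This holds already for the absolute loss on cubes of diameter at most one.

## 6 Extensions to Ridge Regression and Mean Embeddings

Both corollaries hold on the domains, and under the hypotheses, of Theorem 1.

**Corollary 1.** Let $f_+$ solve (1), and let $f_0$ solve the same problem without the constraint. For every fixed $\delta\in(0,1/2)$, it is hard to distinguish $\|f_+\|\le\delta\|f_0\|$ from $\|f_+-f_0\|\le\delta\|f_0\|$.

*Proof.* Given $g=\sum_ia_ik_{x_i}$, set $y_i=\lambda a_i$. Comparison with $f=0$ shows that both solutions have norm at most $2\|g\|$. By Proposition 1 and its unconstrained analogue, $\|f_+-\Pi g\|$ and $\|f_0-g\|$ are at most $2n\|g\|/\lambda$. Take $\lambda$ to be a large multiple of $n/\delta$, and apply Theorem 1 with $\delta/2$. ∎

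**Corollary 2.** For every fixed $\delta\in(0,1/2)$, it is hard to decide whether the distance from an expansion $g$ to the kernel embeddings of finite nonnegative measures on $X$ is at most $\delta\|g\|$ or at least $(1-\delta)\|g\|$.

*Proof.* The closure of these embeddings is $C_X^*$, so the distance equals $\|\Pi(-g)\|$. ∎

## 7 Conclusion and Discussions

For the Gaussian kernel, a nonnegativity constraint preserves the representer theorem on the line and destroys it in the plane. In high dimension, it leaves no efficient nontrivial approximation to the projection. Small excess risk is easier to achieve, at a cost that is exponential in $1/\varepsilon^2$ and polynomial in $d$. We have not determined whether Theorem 1(b) can be strengthened to NP-hardness, or whether the logarithmic factor in Theorem 3 is necessary.

## References

- Aaronson, S., Impagliazzo, R. and Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.
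- Aubin-Frankowski, P.-C. and Rudi, A. (2024). Approximation of optimization problems with constraints through kernel sum-of-squares. *Optimization*.
- Aubin-Frankowski, P.-C. and Szabó, Z. (2020). Hard shape-constrained kernel machines. *NeurIPS*.
- Bagnell, J. A. and Farahmand, A. (2015). Learning positive functions in a Hilbert space. *NIPS Workshop on Optimization*.
- Broadbent, A. and Grilo, A. B. (2020). QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *FOCS*.
- Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*.
- Dickinson, P. and Gijben, L. (2014). On the computational complexity of membership problems for the completely positive cone and its dual. *Comput. Optim. Appl.*
- Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM*.
- Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.
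- Dwork, C., Feige, U., Kilian, J., Naor, M. and Safra, S. (1992). Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*.
- Feige, U., Goldwasser, S., Lovász, L., Safra, S. and Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *J. ACM*.
- Fernandez de la Vega, W., Karpinski, M., Kannan, R. and Vempala, S. (2005). Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*.
- Flaxman, S., Teh, Y. W. and Sejdinovic, D. (2017). Poisson intensity estimation with reproducing kernels. *AISTATS*.
- Garber, D. and Kretzu, B. (2022). New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT*.
- Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS*.
- Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.
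- Kivinen, J., Smola, A. and Williamson, R. (2004). Online learning with kernels. *IEEE Trans. Signal Process.*
- Lee, J. C. H., Li, J., Musco, C., Phillips, J. M. and Tai, W. M. (2021). Finding an approximate mode of a kernel density estimate. *ESA*.
- Lindsay, B. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.*
- Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- Marteau-Ferey, U., Bach, F. and Rudi, A. (2020). Non-parametric models for non-negative functions. *NeurIPS*.
- Motzkin, T. and Straus, E. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*
- Murty, K. and Kabadi, S. (1987). Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.*
- Opfer, G. and Oberle, H. J. (1988). The derivation of cubic splines with obstacles by methods of optimization and optimal control. *Numer. Math.*
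- Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *JCSS*.
- Schölkopf, B., Herbrich, R. and Smola, A. (2001). A generalized representer theorem. *COLT*.
- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*.
- Yang, Y., Etesami, J., He, N. and Kiyavash, N. (2018). Nonparametric Hawkes processes: Online estimation and generalization bounds. arXiv:1801.08273.

## Appendix A. Proof of Theorem 1

**Outline of the proof.**

- Step 1 turns a formula into a mean and a covariance, which are realized by a random binary vector if the formula is satisfiable.
- Step 2 shows that a function built from this covariance is close to $-C_X^*$ for satisfiable formulas, and close to $C_X$ for far formulas.
- Step 3 converts this function into an expansion, proving (a).
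- Step 4 embeds the orthant problem into $\mathbb R^d$, proving (b).

**Step 0: Technical lemmas.** Call a random vector *$D$-dependent* if there is a graph of maximum degree at most $D$ on its coordinates such that any two disjoint sets with no edge between them are independent. Throughout, $D$ is a constant.

**Lemma 1.** Let $z\in\{0,1\}^m$ be $D$-dependent with mean $\pi$ and covariance $\Sigma$. For $\theta\in(0,1]$, put $y=\theta(z-\pi)$, $\Psi=\mathbb E\,e_y$ and $\sigma^2=\theta^4\|\Sigma\|_F^2$. Then $\log\|\Psi\|^2=\sigma^2/2+O(m\theta^6)$.

*Proof.* Let $y'$ be an independent copy of $y$, and put $U_j=y_jy_j'$ and $U=\sum_jU_j$. The $U_j$ are centered, $D$-dependent and bounded by $\theta^2$. Let $\varphi(a)=\mathbb Ee^{aU}$, so that $\|\Psi\|^2=\varphi(1)$.

Let $V_j$ and $V_j'$ be the sums of the $U_i$ within graph distance one and two of $j$. Then $U_j$ is independent of $U-V_j$, and $U_jV_j$ is independent of $U-V_j'$. Also, $\sum_j\mathbb EU_jV_j=\mathbb EU^2=\sigma^2$. Hence, for $a\in[0,1]$,

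$$\begin{aligned}\varphi'(a)&=\sum_j\mathbb E\big[U_j(1-e^{-aV_j})e^{aU}\big]\\&=a\sum_j\mathbb E[U_jV_j]\,\mathbb Ee^{a(U-V_j')}+O(m\theta^6)\varphi(a)=\big(a\sigma^2+O(m\theta^6)\big)\varphi(a).\end{aligned}$$

Integrating $\varphi'/\varphi$ gives the claim. ∎

**Lemma 2.** A rational polynomial of degree at most $K$ in $d$ variables, viewed as an element of $\mathcal H$, can be approximated to any prescribed accuracy by an expansion with centers in any prescribed cube $[0,h_0]^d$. The time is polynomial in $(d+1)^K$ and the bit lengths of the inputs.

*Proof.* Replace each $x_j$ by $(e^{hx_j}-1)/h$, where $h\le\min\{1,h_0/K\}$. The result is a combination of functions $e_v$ with $v\in[0,h_0]^d$. The change in $x^\alpha$ is dominated by

$$x^\alpha(e_{h\alpha}-1)\preccurlyeq h\,\alpha!\,e_{2\alpha},$$

so its norm is at most $hK!e^{2K^2}$. Choose $h$ small enough, and round the coefficients of the expansion. ∎

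**Step 1: The combinatorial reduction.**

**Lemma 3.** There are constants $D$ and $\gamma>0$ with the following property. From a Gap-3SAT instance with $s$ clauses, one can compute in polynomial time integers $m=\Theta(s)$ and $r\le m$, an $m\times m$ adjacency matrix $A$, a vector $\pi\in[0,1/2]^m$, and a symmetric matrix $\Sigma$. Each row of $I+A$ and of $\Sigma$ has at most $D$ nonzero entries. With

$$Q(z)=2\sum_jz_j-z^\top(I+A)z,$$

the following hold.

1. $Q(\pi)-\langle I+A,\Sigma\rangle=r$ and $\Sigma_{ii}=\pi_i(1-\pi_i)$. For all $i,j$, some law on $\{0,1\}^2$ has means $\pi_i,\pi_j$ and covariance $\Sigma_{ij}$.
2. If the formula is satisfiable, some $D$-dependent $z\in\{0,1\}^m$ has mean $\pi$ and covariance $\Sigma$.
3. If the formula is far, then $Q\le r-\gamma m$ on $\mathbb R_+^m$.

*Proof.* Work over $\mathbb F_2$, and represent each variable $v$ as a sum of three shares $b_{v,1},b_{v,2},b_{v,3}$. A clause on $v_1,v_2,v_3$ is satisfied exactly when $\prod_i(v_i+c_i)=0$, for constants $c_i$ determined by its signs. Since $3c_i=c_i$, this product is the sum of the 27 terms

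$$\prod_{i=1}^3(b_{v_i,l_i}+c_i),\qquad l\in\{1,2,3\}^3.$$

Give each clause a $27\times3$ table of new bits, and 30 *checks*: row $l$ must sum to the $l$-th term, and each column must sum to zero. If all 30 checks pass, the clause is satisfied. Let $r=30s$.

The $m$ indices are the pairs consisting of a check and a passing assignment to the bits it reads. As in Feige et al. (1996), two indices are adjacent if their assignments disagree on some bit. Let $\pi_j$ be the reciprocal of the number of passing assignments of the check of $j$.

For indices $i,j$, draw a uniform assignment that passes both of their checks. Let $\Sigma_{ij}+\pi_i\pi_j$ be the probability that it agrees with both $i$ and $j$. If the checks are distinct, each is linear in a table bit that the other does not read. Both marginals of the draw are therefore uniform, which gives the required pair law.

We have $\Sigma_{ij}=0$ when the two checks read disjoint bits, and this gives the sparsity. Moreover, $\Sigma_{ij}+\pi_i\pi_j$ equals $0$ for adjacent indices and $\pi_i$ for $i=j$. Since $\sum_j\pi_j=r$, item 1 follows.

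For item 2, choose uniform shares of a satisfying assignment. Then choose each table independently and uniformly among those that pass its checks. Let $z$ indicate the assignment seen by each check. This vector is $D$-dependent, because clauses without common variables use independent randomness.

Any two checks read at most two shares of each variable, so the shares they read are uniform. Now condition on all shares. Deleting at most two rows or columns from a table leaves a nonempty subtable. Whenever the deleted lines pass their checks, the required row and column sums of this subtable are consistent, and the number of completions does not depend on the deleted entries. The table bits read are thus uniform subject to the two checks, and the number of their possible values does not depend on the shares. Hence the two checks see a uniform passing assignment, and $z$ has mean $\pi$ and covariance $\Sigma$.

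For item 3, an independent set extends to an assignment that passes all of its checks. So the independence number satisfies $\alpha(A)\le r-\gamma_0s\le r-\gamma m$, for a suitable rational $\gamma$. The Motzkin–Straus (1965) theorem states that $z^\top(I+A)z\ge(\sum_jz_j)^2/\alpha(A)$ for $z\ge0$. Therefore $Q(z)\le\alpha(A)$. ∎

**Step 2: Separating the two cases.** Let $\tau$ be a large constant, and choose a power of two $\theta$ with $\tau\le\theta^4m<16\tau$. All $o(1)$ terms refer to $m\to\infty$. Put

$$S(x)=\tfrac12\theta^2x^\top\Sigma x,\qquad\sigma^2=\theta^4\|\Sigma\|_F^2=O(\tau).$$

The matrix $\theta^2\Sigma$ has operator norm $o(1)$, so (2) gives $\|e^S\|^2=e^{\sigma^2/2+o(1)}$.

Suppose first that the formula is satisfiable, and take $y$ and $\Psi$ from Lemma 1. By Jensen's inequality,

$$\langle e^S,\Psi\rangle=\mathbb Ee^{S(y)}\ge e^{\mathbb ES(y)}=e^{\sigma^2/2}.$$

Lemma 1 gives $\|\Psi\|^2=e^{\sigma^2/2+o(1)}$. Expanding the square yields

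$$\|e^S-\Psi\|=o(1). \tag{4}$$

Suppose next that the formula is far. Put $\kappa=\gamma/(2D)$ and

$$W(x)=\kappa\theta^4\big(r-\gamma m-Q(\pi+x/\theta)\big).$$

By Lemma 3, $W\ge0$ on $\mathbb R_+^m-\theta\pi$. Moreover, $S+W=w+\langle b,x\rangle+x^\top Bx/2$, where

$$w=-\kappa\theta^4\big(\gamma m+\langle I+A,\Sigma\rangle\big),\qquad|b|^2=O(\theta^6m),\qquad B=\theta^2\big(\Sigma+2\kappa(I+A)\big).$$

We apply (2). The terms containing $\langle I+A,\Sigma\rangle$ cancel, and $\|I+A\|_F^2\le Dm$, so

$$\begin{aligned}\log\|e^{S+W}\|^2&=2w+\tfrac12\|B\|_F^2+o(1)\\&=\tfrac12\sigma^2-2\kappa\gamma\theta^4m+2\kappa^2\theta^4\|I+A\|_F^2+o(1)\\&\le\tfrac12\sigma^2-\kappa\gamma\tau+o(1).\end{aligned} \tag{5}$$

The function $e^S(e^W-1)$ is nonnegative on $\mathbb R_+^m-\theta\pi$. By (5), its distance from $-e^S$ is at most $e^{-\kappa\gamma\tau/2+o(1)}\|e^S\|$.

**Step 3: Proving part (a).** Let $E_K(u)=\sum_{i\le K}u^i/i!$, and define

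$$G=-E_K(S),\qquad F=E_K(S/2)^2\,\big(E_K(W)-1\big).$$

Then $\|G\|\ge1$, and $F\ge0$ wherever $W\ge0$. Let $S^\sharp$ and $W^\sharp$ be obtained from $S$ and $W$ by taking absolute values of all coefficients. Both $G+e^S$ and $F-e^S(e^W-1)$ are dominated by $2^{-K}\exp(2S^\sharp+2W^\sharp)$. By (2), the norm of this series is at most $2^{-K}e^{O(\tau)}$.

Given any $\delta_1>0$, choose $\tau$ and then $K$ as large constants. For large $m$, (4) and (5) give

$$\|G+\Psi\|\le\delta_1\|G\|\ \text{ if satisfiable},\qquad\|G-F\|\le\delta_1\|G\|\ \text{ if far}. \tag{6}$$

Translation by $c=\theta\pi$ is an isometry of $\mathcal H$. On $\mathcal F$ it acts by

$$\widehat P(\xi)=e^{\langle c,\xi\rangle-|c|^2/2}P(\xi-c).$$

The function $\widehat\Psi$ is a nonnegative combination of the $e_v$ with $v\in\{0,\theta\}^m$, and $\widehat F\ge0$ on $\mathbb R_+^m$. So for both domains in (a), with $d=m$, we have $\widehat\Psi\in C_X^*$ in the first case and $\widehat F\in C_X$ in the second.

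By Proposition 1 and (6), $\|\Pi\widehat G\|\le\delta_1\|\widehat G\|$ in the first case, and $\|\Pi\widehat G-\widehat G\|\le\delta_1\|\widehat G\|$ in the second. Finally, apply Lemma 2 to $G$ with $h_0=\theta/2$ and accuracy $\delta_1$, and shift the centers by $c$. They then lie in $[0,\theta]^m$. The construction takes polynomial time because $K$ is constant. Since $\Pi$ is 1-Lipschitz, taking $\delta_1$ small enough proves (a).

**Step 4: Proving part (b).** Constants may now depend on $\delta_1$. Let $J=\lceil C\sqrt m\rceil$ for a large constant $C$, and put $N=2J^2$ and $d=mN$. Split $x\in\mathbb R^d$ into blocks $x^{(1)},\dots,x^{(m)}\in\mathbb R^N$, and define

$$(LP)(x)=P\Big(\frac{|x^{(1)}|^2}{2J},\dots,\frac{|x^{(m)}|^2}{2J}\Big).$$

The map $L$ preserves $\preccurlyeq$. It sends functions nonnegative on $\mathbb R_+^m$ to functions nonnegative on $\mathbb R^d$. We need three further properties.

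*Low degrees.* In $\mathcal F$, multiplication by $|x|^2$ is adjoint to the Laplacian. In $N$ variables, the Laplacian of $|x|^{2a}$ is $2a(N+2a-2)|x|^{2a-2}$. Therefore

$$\|L\xi^\alpha\|^2=\alpha!\prod_j\prod_{i=0}^{\alpha_j-1}(1+2i/N).$$

The images of distinct monomials are orthogonal. It follows that $\|LP\|\ge\|P\|$ always, and that $\|LP\|\le2\|P\|$ when $\deg P\le J$.

*The dual cone.* For $v\in[0,1]^m$, we have $Le_v=\mathbb E\,e_Y$, where $Y$ is a centered Gaussian vector with covariance $(v_j/J)I$ in block $j$. The expectation converges in $\mathcal F$, because $\mathbb E\|e_Y\|=\mathbb Ee^{|Y|^2/2}<\infty$. Hence $Le_v\in C_{\mathbb R^d}^*$, and so $L\widehat\Psi\in C_{\mathbb R^d}^*$. Formula (2) also gives

$$\|Le_v\|^2=\prod_j(1-v_j^2/J^2)^{-J^2}\le e^{2|v|^2}.$$

*High degrees.* Let $u=(2\theta,\dots,2\theta)$. Each $P\in\{\widehat G,\widehat F,\widehat\Psi\}$ satisfies $P\preccurlyeq e^{O(\sqrt m)}e_u$. For $\widehat\Psi$, this follows from

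$$\widehat\Psi=\mathbb E\big[e^{-|c|^2/2-\langle y,c\rangle}e_{\theta z}\big],\qquad|\langle y,c\rangle|\le\theta^2m=O(\sqrt m).$$

Each of the other two is $e_c$ times a polynomial of constant degree with polynomially bounded coefficients. For these, use $e_c\preccurlyeq e_{u/2}$ and $\xi^\alpha\preccurlyeq\alpha!\,\theta^{-\sum_j\alpha_j}e_{u/2}$. By (3), for $C$ large enough,

$$\|LP_{>J}\|\le2^{-J}e^{O(\sqrt m)}\|Le_{2u}\|\le2^{-J}e^{O(\sqrt m)}\le\delta_1.$$

Now set $g=L(\widehat G_{\le J})$. The preceding bounds and (6) give $\|g\|\ge(1-\delta_1)\|G\|$ and

$$\|g+L\widehat\Psi\|\le3\delta_1\|G\|\ \text{ if satisfiable},\qquad\|g-L\widehat F\|\le3\delta_1\|G\|\ \text{ if far}.$$

For small $\delta_1$, these imply the two alternatives of the theorem on $\mathbb R^d$.

Up to a positive factor, $g$ is a rational polynomial of degree $O(\sqrt m)$ in $O(m^2)$ variables. Lemma 2 approximates it by an expansion in time $2^{O(\sqrt m\log m)}$, the same size tradeoff as in Aaronson et al. (2014). A 3SAT instance of size $s$ gives $m=s\,\mathrm{polylog}(s)$. A polynomial-time distinguisher would therefore solve 3SAT in time $2^{\sqrt s\,\mathrm{polylog}(s)}$, contradicting Assumption 1. ∎

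## Appendix B. Proof of Theorem 2

**Step 1: A finite representation on the line.** We count sign changes, as in the theory of mixture likelihoods (Lindsay and Roeder, 1993). Descartes' rule for exponential sums bounds the number of real zeros of a nonzero sum $\sum_ic_ie^{u_ix}$ by the number of sign changes of its coefficients, ordered by $u_i$. Hence a nonzero expansion with at most $q$ negative coefficients has at most $2q$ zeros.

Choose increasing finite sets $Z_l\subset X$ with dense union, and let $f_l$ be the projection of $g$ onto $C_{Z_l}$. The optimality conditions give

$$f_l=g+\sum_{z\in Z_l}b_zk_z,\qquad b_z\ge0,\qquad b_zf_l(z)=0.$$

At most $2q$ of the $b_z$ are positive. This follows from Descartes' rule if $f_l\ne0$, and from linear independence of kernel functions if $f_l=0$. Since $k\ge0$, we also have $\sum_zb_z^2\le\|f_l-g\|^2\le\|g\|^2$.

The cones $C_{Z_l}$ decrease to $C_X$, so $f_l\to f:=\Pi g$. Along a subsequence, the weights converge, and each added center either converges in $X$ or escapes to infinity. Taking pointwise limits gives $f=g+\sum_{j\le J}b_jk_{z_j}$, with $J\le2q$, distinct $z_j\in X$, and $b_j>0$. The identity $\langle f,f-g\rangle=0$ forces $f(z_j)=0$ for all $j$.

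**Step 2: Improving the count.** If $f=0$, linear independence gives $J\le q$. Suppose that $f\ne0$ and $J\ge1$. Then $f$ has a negative coefficient, and $f$ is positive somewhere between any two consecutive $z_j$.

Decrease that coefficient slightly, so that the function becomes negative at each $z_j$ and stays positive at the intermediate points. Next, add a sufficiently small positive multiple of $k_{-U}+k_U$, with $\pm U$ beyond all centers. This keeps those signs and makes the function positive near $\pm\infty$. The result has at least $2J$ zeros and at most $q$ negative coefficients. Hence $J\le q$, which proves (a).

**Step 3: Failure in the plane.** Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$. As $h\to0$,

$$P_h=-\frac4{3h^2}\Big(\sum_{i=1}^3e_{h\omega_i}-3e_0\Big)\longrightarrow-|x|^2\quad\text{in }\mathcal F.$$

Each $\Pi P_h$ solves an instance of (1) with four observations. Suppose that all of them have at most $N$ terms. Then the matrix $\big(\partial^{\alpha+\beta}(\Pi P_h)(0)\big)_{\alpha,\beta}$ has rank at most $N$. This property passes to the limit $P^*=\Pi(-|x|^2)$.

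The derivatives of $P^*$ thus span a finite-dimensional space. So $P^*$ is a finite sum $\sum_jp_j(x)e^{\langle w_j,x\rangle}$, with nonzero polynomials $p_j$ and distinct $w_j\in\mathbb C^2$. By uniqueness of the projection, $P^*$ is rotation invariant, and hence so is the finite set $\{w_j\}$. The only finite rotation orbit is $\{0\}$. Therefore $P^*$ is a polynomial.

Now $u=P^*+|x|^2$ is a polynomial in $C_{\mathbb R^2}^*$. The functional $\mathcal L(p)=\langle u,p\rangle$ is nonnegative on squares, so

$$\mathcal L(x^\alpha)^2\le\mathcal L(1)\,\mathcal L(x^{2\alpha}).$$

It also vanishes on monomials of high degree. Iterating the inequality gives $\mathcal L(x^\alpha)=0$ for every $\alpha\ne0$, so $u$ is constant. Then $P^*=u-|x|^2$ takes negative values, a contradiction.

For $d>2$, the map $P\mapsto P(x_1,x_2,0,\dots,0)$ is an orthogonal projection of $\mathcal F$ that preserves nonnegativity and fixes $P_h$. So $\Pi P_h$ coincides with the planar projection. Restricting an expansion to the plane does not increase its number of terms, which proves (b). ∎

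## Appendix C. Proofs of Proposition 2 and Theorem 3

**Proof of Proposition 2.** Translate so that $c=0$, and write $f=Pe^{-|x|^2/2}$ with $P=\sum_ic_ie_{x_i}$. Put $\rho=R^2/(R^2+1)$, and compute

$$\Gamma=\sum_{i,j}c_ic_je^{\rho\langle x_i,x_j\rangle}x_ix_j^\top.$$

Then $|v|_\Gamma^2:=v^\top\Gamma v=\|(\partial_vP)(\sqrt\rho\,\cdot)\|^2$. Writing $P_a$ for the homogeneous part of degree $a$, we have

$$\operatorname{tr}\Gamma=\sum_aa\rho^{a-1}\|P_a\|^2\le(1-\rho)^{-1}\le2R^2.$$

For $|w|\le R$, the reproducing property gives

$$|\partial_vP(w)|\le|v|_\Gamma\,e^{|w|^2/(2\rho)}\le2|v|_\Gamma\,e^{|w|^2/2}.$$

Suppose that $f(x)\ge\eta$, $|z|\le|x|\le R$ and $|z-x|_\Gamma\le\eta/2$. Integrating along the segment from $x$ to $z$ yields $P(z)\ge(f(x)-\eta)e^{|x|^2/2}\ge0$. Hence $f(z)\ge f(x)-\eta$, and it remains to list such a point $z$ for every $x$.

Let $(\lambda_i,v_i)$ be the eigenpairs of $\Gamma$ in decreasing order, padded with zeros if necessary. Set $q=\lceil64R^4/\eta^2\rceil$ and $\omega=\eta/\sqrt{8q}$. Assign each $x$ to the cell with integer label

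$$\big(\lfloor\sqrt{\lambda_i}\,\langle v_i,x\rangle/\omega\rfloor\big)_{i\le q}.$$

For $|x|\le R$, the label has $\ell_1$ norm at most $q+R\sqrt{\operatorname{tr}\Gamma}/\omega\le2q$. There are at most $2^q\binom{3q}{q}\le16^q$ such labels. For each of them, list the minimum-norm point of $X$ in the closed cell, if there is one.

The point $z$ listed for the cell of $x$ satisfies $|z|\le|x|$. Since $\lambda_{q+1}\le2R^2/q$, it also satisfies

$$|z-x|_\Gamma^2\le q\omega^2+4R^2\lambda_{q+1}\le\eta^2/4.\qquad∎$$

**Proof of Theorem 3.** Let $u\in C_X$ with $\|u\|\le1$. A correction at a point $z$ with $f(z)\le-\eta$ gives

$$\|f+\eta k_z-u\|^2=\|f-u\|^2+2\eta(f(z)-u(z))+\eta^2\le\|f-u\|^2-\eta^2. \tag{7}$$

Taking $u=0$ shows that $\|f\|\le1$ during every search. A gradient step increases $\|f\|^2$ by at most $3\eta$, so there are at most $3T/\eta$ corrections in total. The expansion therefore has $O(T^{3/2})$ terms, and its coefficients have $\ell_1$ norm at most $4T$.

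It follows that any $x\in X$ with $f(x)<-2\eta$ is within $\sqrt{2\log(2T/\eta)}\le2\sqrt{\log T}$ of a center. Proposition 2 then supplies a point $z$ with $f(z)\le-\eta$. Hence line 1 ends only when $h_t\ge0$ on $X$.

Let $f_t=h_t-2\eta$. Lines 3 and 4 change $\|f-u\|^2$ by at most $-2\eta s_t(f_t(x_t)-u(x_t))+\eta^2$. Summing over $t$ and using (7) gives

$$\sum_ts_t\big(f_t(x_t)-u(x_t)\big)\le\frac{1+\eta^2T}{2\eta}=\sqrt T.$$

By convexity, the regret is at most $\sqrt T+2\eta T=3\sqrt T$.

The loss differences are bounded by 3. Azuma's inequality and convexity then show that the average predictor has excess risk $O(T^{-1/2})$ with probability at least $2/3$ (Cesa-Bianchi et al., 2004). The total running time is $2^{O(R^4T)}\mathrm{poly}(d)$, where $R=O(1)$ or $R=2\sqrt{\log T}$. Take $T=O(1/\varepsilon^2)$. ∎

## Appendix D. Proof of Theorem 4

Take the instance of Lemma 3 and a power of two $\theta$ with $1/4<\theta^2m\le1$. The domain is the cube $X=\theta([0,1]^m-\pi)$. It contains the origin and has diameter at most one.

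**Step 1: The data distribution.** Partition the nonzero off-diagonal pairs of $\Sigma$ into $J=2D$ matchings. Let $\mu_0$ be the product law on $\{0,1\}^m$ with mean $\pi$. For $1\le l\le J$, let $\mu_l$ have mean $\pi$ and covariance $\Sigma_{ij}$ on each pair of the $l$-th matching, with all matched pairs and unmatched coordinates independent. These laws exist by Lemma 3.

Put $\beta_0=1-J$ and $\beta_l=1$ for $l\ge1$. The signed measure $\sum_l\beta_l\mu_l$ has mass one, mean $\pi$ and covariance $\Sigma$.

Let $Z=2J-1$. To generate an example, choose $l$ with probability $|\beta_l|/Z$, draw $z\sim\mu_l$, and set $x=\theta(z-\pi)$. Then draw a label $y\in\{-1,1\}$ with mean $-\operatorname{sign}(\beta_l)e^{|x|^2/2}/2$.

We have $|p-y|\ge1-yp$, with equality when $|p|\le1$. Therefore

$$\mathcal R(h)\ge1+\frac{\Lambda(h)}{2Z},\qquad\Lambda(h)=\sum_l\beta_l\,\mathbb E_{\mu_l}\big[e^{|x|^2/2}h(x)\big], \tag{8}$$

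with equality when $|h|\le1$.

**Step 2: Far formulas.** Let

$$P=c_0\theta^3\big(r-\gamma m-Q(\pi+x/\theta)\big).$$

This polynomial is nonnegative on $X$. Its constant, linear and quadratic parts have norms $O(c_0\theta^3m)$, $O(c_0\theta^2\sqrt m)$ and $O(c_0\theta\sqrt m)$. So $\|P\|\le1$ for a small constant $c_0$.

For $u=Pe^{-|x|^2/2}$, item 1 of Lemma 3 gives $\Lambda(u)=-c_0\gamma\theta^3m$. By (8), $\mathcal R(u)\le1-c_1/\sqrt m$ for a constant $c_1>0$.

**Step 3: Satisfiable formulas.** Let $\Psi$ and $\Psi_l$ be the functions of Lemma 1 for the law in item 2 of Lemma 3 and for $\mu_l$, respectively. For each of these laws, $\sigma^2=O(1/m)$, and the part of degree at most two has squared norm $1+\sigma^2/2$. By Lemma 1, the remaining part has squared norm $O(\sigma^4+m\theta^6)=O(m^{-2})$.

The functions $\Psi$ and $\sum_l\beta_l\Psi_l$ agree up to degree two. Hence

$$\Big\|\Psi-\sum_l\beta_l\Psi_l\Big\|=O(1/m).$$

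Let $h=f+b$ be any valid output. The kernel function centered at the midpoint of $X$ is constant on the vertices of $X$, with value at least $1/2$. On the vertices, $h$ therefore equals $P'e^{-|x|^2/2}$ for some $P'$ with $\|P'\|\le3$. All our laws are supported on vertices and $h\ge0$, so

$$\Lambda(h)=\Big\langle P',\sum_l\beta_l\Psi_l\Big\rangle\ge\langle P',\Psi\rangle-O(1/m)\ge-O(1/m).$$

By (8), $\mathcal R(h)\ge1-O(1/m)$.

**Step 4: The reduction.** Run the learner with $\varepsilon=c_1/(2\sqrt m)$, and estimate the risk of its output from $O(m)$ fresh examples. By Steps 2 and 3, this distinguishes far formulas from satisfiable ones with probability bounded away from $1/2$. Since $d=m=\Theta(s)$, a running time of $2^{o(1/\varepsilon^2)}\mathrm{poly}(d)$ would solve Gap-3SAT in time $2^{o(s)}$. This contradicts Assumption 2. ∎
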